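# Finiteness of Critical Points of Gaussian Mixture Likelihoods

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent finiteness theorems for Gaussian mixtures concern the critical points of a fixed density. Here we study the critical points of the likelihood, which are the fixed points of the EM algorithm, with no assumption on the sample. Améndola, Drton and Sturmfels conjectured that the likelihood of a mixture of two univariate Gaussians always has finitely many non-trivial critical points. We prove this in every dimension, with the bound $2^{O(n^2)}$ for $n$ sample points. For any number of spherical or tied components, we show that the components range over a finite set, so that only the weights can vary continuously. Conversely, we give twelve points in the plane whose three-component likelihood has infinitely many non-trivial critical points. The proofs combine a component count developed for softmax transformers with a rigidity argument based on Ax's theorem.

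## 1 Introduction

The likelihood of a Gaussian mixture can have bad local maxima even with infinite data (Jin et al., 2016). On a finite sample, it has not been known whether the non-trivial critical points are finite in number. Améndola, Drton and Sturmfels (2016) studied two univariate components with unknown weights, means and variances. They showed that critical points can be transcendental and that their number can grow linearly with the sample size. They conjectured that every sample has only finitely many critical points, apart from those where the mixture is a single Gaussian. To our knowledge, the conjecture has remained open.

In this paper, we prove the conjecture and study how far it extends.

Real geometry has been applied to a neighboring question, the number of modes of a fixed mixture density. Améndola, Engström and Haase (2020) bounded the number of nondegenerate modes using a theorem of Khovanskii (1991). Wang (2026) proved finiteness for equal covariances by applying a transcendence theorem of Ax (1971) along an arc of critical points. Okuno (2026) and Améndola and Rodriguez (2026) extended this to arbitrary covariances. A recent preprint (arXiv:2612.34252) proves that the *population* likelihood of a univariate mixture has finitely many stationary densities. None of these results covers the critical points of the sample likelihood.

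Our starting point is the analysis of real-valued transformers by Dooley et al. (2026). They give each attention score and attention weight its own variable, so that softmax becomes a system of exponential–linear equations. They then bound the number of connected components of the solution set, even when it is singular. The E-step of EM is also a softmax of quadratic scores, with sample points as queries and components as keys. Their method therefore bounds the number of connected components of the critical set.

It remains to determine what these connected components are. For this we follow Wang in applying Ax's theorem along an arc. The new difficulty is that the coefficients of the exponentials move along the arc, and nonconstant arcs do exist. We use Ax's theorem to prove that the softmax weights are orthogonal to every variation of the scores (Thm. 3.2). This has the following consequences.

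- With two components, every sample in every dimension has finitely many non-trivial critical points (Thm. 4.1).
- With spherical components, every sample determines a finite list of Gaussians from which all critical points are built, whatever the number of components (Thm. 5.2).
- With $k$ univariate components, every sample with at least $2k-1$ distinct values has finitely many non-trivial critical points (Cor. 5.3).

Two constructions complement these results.

- Two spherical components can have $2^{\Omega(n)}$ non-trivial critical points (Prop. 4.2).
- Three components in the plane can have infinitely many (Prop. 6.1).

Tab. 1 summarizes the results.

**Table 1:** Non-trivial critical points for an arbitrary sample. A *polytope* is a convex family in which only the weights vary.

| covariances | $k=2$ | $k\ge3$ |
|---|---|---|
| any, $d=1$ | finite | finitely many polytopes; finite given $2k-1$ distinct values |
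| spherical, tied or unit | finite | finitely many polytopes |
| full or diagonal, $d\ge2$ | finite | can be infinite for $k=3$; finite for each weight vector |

## 2 Background

### 2.1 Notation

The sample is $x_1,\dots,x_n\in\mathbb R^d$, with repetitions allowed. The index $i$ ranges over sample points and $j$ over the $k$ components. For $n\times k$ matrices we write $\langle u,v\rangle=\sum_{i,j}u_{ij}v_{ij}$. All implied constants are absolute.

### 2.2 Previous results on exponential equations

An *exponential–linear polynomial* of degree $D$ in $N$ variables and $q$ exponentials is a real polynomial of degree $D$ in $z\in\mathbb R^N$ and $e^{\Lambda_1(z)},\dots,e^{\Lambda_q(z)}$, where the $\Lambda_l$ are linear.

**Theorem 2.1** (Khovanskii, 1991). *A regular level set of such a function has at most $2^{q(q-1)/2}(N+D)^{O(N+q)}$ connected components.*

**Corollary 2.2.** *A bound of the same form holds for the common zero set of finitely many such functions in the same $q$ exponentials, with no smoothness assumption.*

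See App. A for the proof, which follows Dooley et al. (2026, App. E) and goes back to Milnor (1964).

**Theorem 2.3** (Łojasiewicz, 1964). *Let $Z$ be a real analytic subset of an open set in $\mathbb R^N$. Any two points in one connected component of $Z$ are joined by a continuous path in $Z$ that is analytic outside finitely many points.*

**Theorem 2.4** (Ax, 1971, Thm. 3). *Let $F$ be a field of characteristic zero and $\Delta$ a set of derivations of $F$ with common kernel $K$. Let $b_1,\dots,b_m\in F$ be linearly independent over $\mathbb Q$ modulo $K$. Let $y_1,\dots,y_m\in F^\times$ satisfy $\partial y_l=y_l\,\partial b_l$ for all $\partial\in\Delta$. Then*
$$\operatorname{trdeg}_K K(b,y)\ \ge\ m+\operatorname{rank}(\partial b_l)_{\partial\in\Delta,\ l\le m}.$$

Let $\mathcal M$ be the fraction field of the ring of real analytic functions on an open interval. From now on, a *derivation* is an $\mathbb R$-linear map $\partial\colon\mathcal M\to\mathcal M$ satisfying the Leibniz rule. It obeys the chain rule for rational functions, but not necessarily for $\exp$.

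We use two standard facts about fields of characteristic zero. A derivation of a subfield extends to the whole field. An element killed by every derivation that vanishes on a subfield is algebraic over that subfield.

Part (b) of the next lemma is implicit in Ax's proof. We deduce it from the statement of his theorem.

**Lemma 2.5.** *Let $b_1,\dots,b_m$, with $m\ge1$, be real analytic functions that are linearly independent over $\mathbb Q$ modulo constants.*

*(a) The field $F=\mathbb R(b,e^b)$ has transcendence degree at least $m+1$ over $\mathbb R$.*

*(b) For each $h\le m$, there is a derivation $\partial$ such that $\partial(e^{b_l})/e^{b_l}-\partial b_l$ equals $1$ for $l=h$ and $0$ for $l\ne h$.*

*Proof.* Part (a) is Thm. 2.4 for $\mathcal M$ and $\Delta=\{d/dt\}$.

For (b), let $\mathcal D$ be the space of $\mathbb R$-linear derivations of $F$. Its dimension over $F$ is $\operatorname{trdeg}_{\mathbb R}F$. Let $\Delta$ be the kernel of the $F$-linear map
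$$\omega\colon\mathcal D\to F^m,\qquad \omega(\partial)_l=\partial(e^{b_l})/e^{b_l}-\partial b_l.$$
The restriction of $d/dt$ to $F$ is an element of $\mathcal M\otimes_F\mathcal D$ killed by $\omega$, so it lies in $\mathcal M\otimes_F\Delta$. Hence the common kernel of $\Delta$ is $\mathbb R$.

A member of $\Delta$ is determined by its values on $b$, so the rank in Thm. 2.4 is $\dim\Delta$. That theorem gives $\dim\mathcal D\ge m+\dim\Delta$, so $\omega$ is onto. Take a preimage of the $h$-th unit vector and extend it to $\mathcal M$. ∎

### 2.3 Gaussian mixtures

A parameter vector $\theta$ consists of weights $\alpha_j>0$ summing to $1$, means $\mu_j$, and positive definite covariances $\Sigma_j$. Let $\phi_j$ be the density of $\mathcal N(\mu_j,\Sigma_j)$. Define *scores* and *coefficients* by
$$s_{ij}=-\tfrac12(x_i-\mu_j)^\top\Sigma_j^{-1}(x_i-\mu_j),\qquad c_j=\alpha_j\det(2\pi\Sigma_j)^{-1/2}.$$
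The fitted densities, the likelihood and the *responsibilities* are
$$p_i=\sum_jc_je^{s_{ij}},\qquad L=\prod_ip_i,\qquad r_{ij}=\frac{c_je^{s_{ij}}}{p_i}.\tag{1}$$
Put
$$\rho_{ij}=\frac{r_{ij}}{n\alpha_j}=\frac{\phi_j(x_i)}{np_i},\qquad S_j=\sum_i\rho_{ij}(x_i-\mu_j)(x_i-\mu_j)^\top.$$

We consider five standard covariance models. In each, $\theta$ ranges over an open subset of an affine space. It is a critical point of $L$ exactly when it is a fixed point of EM (Dempster et al., 1977). That is,
$$\sum_i\rho_{ij}=1,\qquad \mu_j=\sum_i\rho_{ij}x_i,\tag{2}$$
and the covariance equation below holds.

| model | constraint | covariance equation |
|---|---|---|
| full | none | $\Sigma_j=S_j$ |
| diagonal | $\Sigma_j$ diagonal | $\Sigma_j=\operatorname{diag}(S_j)$ |
| spherical | $\Sigma_j=\sigma_j^2I$ | $\sigma_j^2=\operatorname{tr}(S_j)/d$ |
| tied | $\Sigma_1=\dots=\Sigma_k$ | $\Sigma_j=\sum_l\alpha_lS_l$ |
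| unit | $\Sigma_j=I$ | none |

In particular, a critical point is a rational function of its responsibility matrix $r$.

**Definition 2.6.** Let $\mathcal C_k$ be the set of critical points with $k$ components. A critical point is *non-trivial* if its $k$ Gaussians are distinct. It is *independent* if the matrix $(\phi_j(x_i))$, or equivalently $r$, has rank $k$. Let $\mathcal I_k$ be the set of independent critical points.

Independent critical points are non-trivial. For $k=2$ the converse holds: proportional columns of $r$ give equal columns of $\rho$, and hence equal Gaussians.

## 3 Main results

### 3.1 Connected components of the critical set

**Theorem 3.1.** *In every model and for every sample, $\mathcal C_k$ and $\mathcal I_k$ have at most $B(n,k,d)$ connected components, where*
$$\log B(n,k,d)\in O(n^2k^2+nk\log d).$$
*The same bound holds for the subset of $\mathcal C_k$ with a prescribed weight vector.*

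*Proof sketch.* See App. B for the full proof.

Treat the $r_{ij}$, $s_{ij}$ and $c_j$ as unknowns. After clearing denominators, the M-step becomes a system of polynomial equations of degree $O(kd)$. The softmax in Eq. (1) becomes a system of exponential–linear equations with $nk$ exponentials. Now apply Cor. 2.2. ∎

### 3.2 Arcs of critical points

A *critical arc* is an analytic map $t\mapsto\theta(t)$ from an open interval into $\mathcal C_k$. Along such an arc, all the quantities in Sec. 2.3 are elements of $\mathcal M$, and $L$ is constant.

The scores generate a finitely generated torsion-free abelian group modulo constants. Choose analytic functions $b_1,\dots,b_m$ representing a basis of this group, where possibly $m=0$. Then
$$s=s^0+\sum_{l=1}^m b_l\,w^{(l)},\tag{3}$$
where $s^0$ is a constant real matrix and each $w^{(l)}$ is a constant integer matrix.

**Theorem 3.2.** *Along a critical arc, $\langle r,w^{(l)}\rangle=0$ for every $l$.*

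*Proof.* For a derivation $\partial$, write
$$g_j=\partial c_j/c_j,\qquad u_{ij}=\partial(e^{s_{ij}})/e^{s_{ij}}.$$
Since $L$ is constant,
$$0=\partial L/L=\sum_{i,j}r_{ij}(g_j+u_{ij}).$$

Criticality says that, for each affine coordinate $\theta_h$ of the parameter space,
$$\sum_{i,j}r_{ij}\left(\frac1{c_j}\frac{\partial c_j}{\partial\theta_h}+\frac{\partial s_{ij}}{\partial\theta_h}\right)=0.$$
Both $c_j^2$ and $s_{ij}$ are rational in $\theta$, so our derivation obeys the chain rule on them. Multiplying by its value on $\theta_h$ and summing over $h$ gives
$$\sum_{i,j}r_{ij}(g_j+\partial s_{ij})=0.\tag{4}$$

Therefore $\langle r,u-\partial s\rangle=0$. By Eq. (3),
$$u=\sum_l\frac{\partial(e^{b_l})}{e^{b_l}}\,w^{(l)},\qquad \partial s=\sum_l(\partial b_l)\,w^{(l)}.\tag{5}$$
By Lem. 2.5(b), we can choose $\partial$ so that $u-\partial s$ is any one of the $w^{(l)}$. ∎

We next record what this says about an arbitrary derivation. For an $n\times k$ matrix $v$ over $\mathcal M$, put $\bar v_i=\sum_jr_{ij}v_{ij}$, and define
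$$Q(v,v')=\sum_{i,j}r_{ij}(v_{ij}-\bar v_i)(v'_{ij}-\bar v'_i).$$
Away from poles, $Q(v,v)$ is a sum of real squares with positive coefficients. So $Q(v,v)=0$ forces $v_{ij}=\bar v_i$. We regard $g$ as a matrix with equal rows. Applying $\partial$ to Eq. (1) gives
$$\partial r_{ij}=r_{ij}(g_j+u_{ij}-\bar g_i-\bar u_i),\qquad\text{hence}\qquad\langle\partial r,v\rangle=Q(g+u,v).\tag{6}$$

**Corollary 3.3.** *Along a critical arc, every derivation satisfies*

*(a) $Q(g+u,u)=0$, and*

*(b) $\sum_j\alpha_jg_j=0$.*

*Proof.* The $w^{(l)}$ are constant, so Thm. 3.2 gives $\langle\partial r,w^{(l)}\rangle=0$. By Eq. (5), $\langle\partial r,u\rangle=0$, which is (a). Thm. 3.2 and Eq. (5) also give $\langle r,\partial s\rangle=0$. Part (b) then follows from Eq. (4) and $\sum_ir_{ij}=n\alpha_j$. ∎

**Corollary 3.4.** *The Gaussians are constant along a critical arc if the model is tied or unit. They are also constant, in any model, if the weights are constant.*

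*Proof.* Let $\theta$ and $\theta'$ be two points of the arc. By Thm. 3.2 and Eq. (3), $\langle r,s'\rangle=\langle r,s\rangle$. By Eq. (2),
$$-\tfrac2n\langle r,s'\rangle=\sum_j\alpha_j\operatorname{tr}(\Sigma_j'^{-1}S_j)+E,\qquad E=\sum_j\alpha_j(\mu_j-\mu_j')^\top\Sigma_j'^{-1}(\mu_j-\mu_j').$$
In the unit model this gives $E=0$, as required.

In the other models, the covariance equation gives
$$\sum_j\alpha_j\operatorname{tr}(A_j)+E=d,\qquad A_j=\Sigma_j'^{-1}\Sigma_j.$$
Exchange $\theta$ and $\theta'$, write $E'$ for the resulting mean term, and add the two identities. If $\alpha=\alpha'$, or if $A_j$ does not depend on $j$, the result is
$$\sum_j\alpha_j\operatorname{tr}(A_j+A_j^{-1}-2I)+E+E'=0.$$
Each $A_j$ is diagonalizable with positive eigenvalues, so every term is nonnegative. Hence $A_j=I$ and $\mu_j=\mu_j'$. ∎

By Thms. 2.3 and 3.1, it follows that in every model, at most $B(n,k,d)$ critical points share a weight vector. The next lemma describes the critical points that share their Gaussians.

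**Lemma 3.5.** *Fix $\phi_1,\dots,\phi_k$. The weights that make $\theta$ critical, if there are any, form the intersection of the open simplex with an affine subspace on which $p$ is constant. If $(\phi_j(x_i))$ has rank $k$, this set is a single point.*

*Proof.* The function $\sum_i\ln p_i$ is strictly concave in $p$, and $p$ is linear in $\alpha$. So all critical weight vectors maximize it and give the same $p$. Given $p$, the matrix $\rho$ is fixed, and the remaining equations are affine in $\alpha$. If the rank is $k$, then $p$ determines $\alpha$. ∎

## 4 Two components

### 4.1 Finiteness

**Theorem 4.1.** *In every model and for every sample, the two-component likelihood has at most $B(n,2,d)$ non-trivial critical points. In the full model, this number is at most $2^{O(n^2)}$.*

The full model with $d=1$ is the conjecture of Améndola, Drton and Sturmfels.

*Proof.* The non-trivial critical points form the set $\mathcal I_2$. By Thms. 2.3 and 3.1, it suffices to show that every critical arc in $\mathcal I_2$ is constant. Cor. 3.4 and Lem. 3.5 settle the tied and unit models. Consider one of the other three models, and put $\zeta=c_1/c_2$.

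*Step 1: the parameters are algebraic over $\mathbb R(\zeta)$.* Let $\partial$ be a derivation with $\partial\zeta=0$. Then $g_1=g_2$, so $Q(g,\cdot)=0$. Cor. 3.3(a) gives $Q(u,u)=0$, and Eq. (6) gives $\partial r=0$. Hence every $r_{ij}$ is algebraic over $\mathbb R(\zeta)$. So are the entries of $\theta$, $s$ and $c$.

If $\zeta$ is constant, then so is the arc. Suppose from now on that $\zeta$ is not constant.

*Step 2: the exponentials drop out.* By Lem. 2.5(a), if $b$ and $e^b$ are both algebraic over $\mathbb R(\zeta)$, then $b$ is constant. Since
$$e^{s_{i1}-s_{i2}}=\frac{r_{i1}}{\zeta\,r_{i2}},$$
each $\beta_i=e^{s_{i1}-s_{i2}}$ is a positive constant. Thus
$$r_{i2}=\frac1{1+\beta_i\zeta},\qquad L=c_2^{\,n}\,e^{\sum_is_{i2}}\prod_i(1+\beta_i\zeta).$$
Because $L$ is constant, the same observation shows that $\sum_is_{i2}$ is constant. Squaring the formula for $L$ gives
$$\alpha_2^{2n}\prod_i(1+\beta_i\zeta)^2=\lambda\,(\det\Sigma_2)^n\tag{7}$$
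for a constant $\lambda>0$.

*Step 3: comparing poles.* Both sides of Eq. (7) are rational functions of $\zeta$, through the M-step. Since $\zeta$ is nonconstant, they agree as rational functions. Let $J=\{i:\beta_i=\beta_1\}$, and consider the point $\zeta=-1/\beta_1$.

The function $n\alpha_2=\sum_i(1+\beta_i\zeta)^{-1}$ has a simple pole there, with residue $|J|/\beta_1$. So every $\rho_{i2}=r_{i2}/(n\alpha_2)$ is regular there. In the three models under consideration, $\Sigma_2$ is a polynomial in the $\rho_{i2}$. Hence the right side of Eq. (7) is regular.

The left side has a pole of order $2(n-|J|)$ unless $|J|=n$. Therefore all the $\beta_i$ are equal, and $r$ has rank one. This contradicts independence.

Finally, the full model has critical points only if the sample affinely spans $\mathbb R^d$. In that case $d<n$, which gives the bound $2^{O(n^2)}$. ∎

### 4.2 Exponentially many critical points

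**Proposition 4.2.** *For every even $n\ge4$, there is a sample of $n$ points in $\mathbb R^n$ with at least $\binom n{n/2}$ non-trivial critical points in the spherical two-component model.*

*Proof.* Let the $x_i$ be the standard basis vectors. Choose $\chi\in\{\pm1\}^n$ with zero sum and $y\in(0,1)$. Set $r_{i1}=(1+y\chi_i)/2$ and $r_{i2}=(1-y\chi_i)/2$.

The M-step gives equal weights, means $(\mathbf 1\pm y\chi)/n$, and common variance $(n-1-y^2)/n^2$. The E-step returns $r$ exactly when
$$y=\tanh\frac{ny}{n-1-y^2}.$$
The right side has slope $n/(n-1)>1$ at $0$ and is less than $1$ at $y=1$. So there is a solution in $(0,1)$. Different choices of $\chi$ give different critical points. ∎

## 5 Any number of components

### 5.1 Spherical, tied and unit covariances

**Lemma 5.1.** *In the spherical model, every critical arc in $\mathcal I_k$ is constant.*

*Proof.* Write $\tau_j=\sigma_j^{-2}$, so that $s_{ij}=-\tau_j|x_i-\mu_j|^2/2$.

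*Step 1: there are constants $\lambda_0,\dots,\lambda_n$, not depending on $j$, such that along the arc*
$$\tau_j=\lambda_0+\sum_i\lambda_is_{ij}.\tag{8}$$

Suppose first that $|x|^2$ agrees with no affine function on the sample. Choose $\lambda_i$ with $\sum_i\lambda_i=0$, $\sum_i\lambda_ix_i=0$ and $\sum_i\lambda_i|x_i|^2=-2$, and take $\lambda_0=0$.

Otherwise the sample lies on a sphere. By projecting the center, we may take it to lie in the affine hull of the sample. Translate the center to the origin. The radius $R$ is positive, because the variances are. The covariance equation reads $d/\tau_j=R^2-|\mu_j|^2$, so
$$s_{ij}=\tau_j\,\mu_j\cdot x_i-\tau_jR^2+d/2.$$
Some affine combination of the $x_i$ is the origin. The same combination of the $s_{ij}$ is $d/2-\tau_jR^2$, which gives Eq. (8).

*Step 2: a derivation that kills every difference $s_{ij}-s_{i1}$ also kills $r$.* Let $\partial$ be such a derivation. By Eq. (8), $\partial\tau_j$ does not depend on $j$. We have
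$$g_j=\frac{\partial\alpha_j}{\alpha_j}+\frac d2\,\frac{\partial\tau_j}{\tau_j},\qquad\sum_j\partial\alpha_j=0.$$
So Cor. 3.3(b) gives $(\partial\tau_1)\sum_j\alpha_j/\tau_j=0$. Hence $\partial\tau_j=0$ and $\partial\alpha_j=\alpha_jg_j$ for all $j$.

Now use Eq. (6) and $\sum_ir_{ij}=n\alpha_j$:
$$Q(g+u,g)=n\sum_jg_j\,\partial\alpha_j=\sum_{i,j}r_{ij}g_j^2=Q(g,g)+\sum_i\bar g_i^{\,2}.$$
Thus $Q(u,g)=\sum_i\bar g_i^{\,2}$. Substituting into Cor. 3.3(a) gives
$$Q(u,u)+\sum_i\bar g_i^{\,2}=0.$$
Both terms are nonnegative, so $u_{ij}=\bar u_i$ and $\bar g_i=0$. Since $r$ has rank $k$, the latter forces $g=0$. By Eq. (6), $\partial r=0$.

*Step 3: conclusion.* Among the differences $s_{ij}-s_{i1}$, choose a maximal family $a_1,\dots,a_h$ that is linearly independent over $\mathbb Q$ modulo constants. Every difference lies in $\mathbb R(a)$. By Step 2, the entries of $r$ are algebraic over $\mathbb R(a)$. Hence so are those of $\theta$ and $c$, and so are the functions
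$$e^{s_{ij}-s_{i1}}=\frac{r_{ij}c_1}{r_{i1}c_j}.$$
Therefore $\mathbb R(a,e^a)$ has transcendence degree at most $h$. By Lem. 2.5(a), $h=0$. So $\theta$ is algebraic over $\mathbb R$, and is constant. ∎

**Theorem 5.2.** *Fix any sample.*

*(a) In the spherical, tied and unit models, $|\mathcal I_k|\le B(n,k,d)$.*

*(b) In the spherical and unit models, there is a set of at most $2^{O(n^4+n^2\log d)}$ Gaussians containing every component of every critical point, for all $k$ simultaneously.*

*(c) In the spherical, tied and unit models, $\mathcal C_k$ is a union of at most $B(n,k,d)$ sets. On each, the Gaussians are fixed and the weights range over a relatively open polytope.*

*Proof.* (a) Critical arcs in $\mathcal I_k$ are constant. This is Lem. 5.1 in the spherical model, and follows from Cor. 3.4 and Lem. 3.5 in the other two. Apply Thms. 2.3 and 3.1.

(b) Let $\theta\in\mathcal C_k$, and consider
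$$P=\Big\{\alpha'\in\mathbb R_{\ge0}^k:\ \sum_j\alpha'_j\phi_j(x_i)=p_i\text{ for all }i\Big\}.$$
Dividing the $i$-th equation by $np_i$ and summing over $i$ shows that $\sum_j\alpha_j'=1$ on $P$. So $P$ is a polytope, and it contains $\alpha$.

In these two models, the critical equations for component $j$ involve only $\phi_j$ and $p$. Hence every $\alpha'\in P$ gives a critical point once its zero weights are deleted. At a vertex of $P$, the remaining columns of $(\phi_j(x_i))$ are linearly independent. So a vertex gives a point of $\mathcal I_{k'}$ for some $k'\le n$.

Since $\alpha_j>0$, each $j$ has positive weight at some vertex. By (a), at most $\sum_{k'\le n}k'B(n,k',d)$ Gaussians can therefore occur.

(c) The Gaussians are constant on each connected component of $\mathcal C_k$. This follows from (b) in the spherical model, and from Cor. 3.4 and Thm. 2.3 in the other two. Now apply Lem. 3.5 and Thm. 3.1. ∎

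Polytopes of positive dimension cannot be excluded from (c). In the unit model in the plane, even the mixture of maximum likelihood need not be unique (Soloff et al., 2025).

### 5.2 Dimension one

When $d=1$, the full, diagonal and spherical models coincide.

**Corollary 5.3.** *Let $d=1$, with unknown weights, means and variances. Suppose the sample has at least $2k-1$ distinct values. Then there are at most $2^{O(n^2k^2)}$ non-trivial critical points with $k$ components. If the sample lies in $\{0,1,\dots,M\}$ with $M\ge2$, there are at most $2^{O(k^2)}M^{O(k)}$.*

*Proof.* Kalai, Moitra and Valiant (2010) show that a nonzero linear combination of $k$ univariate Gaussians with distinct variances has at most $2k-2$ zeros.

The same bound holds for any nonzero combination $f$ of $k$ distinct Gaussians. Indeed, $f$ is analytic and not identically zero. Given finitely many of its zeros, one of $f\pm\epsilon\phi_1$ keeps every crossing among them and splits at least half of the others into two crossings. These crossings persist when the variances are perturbed to be distinct.

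So no such $f$ vanishes on the whole sample, and every non-trivial critical point is independent. Thm. 5.2(a) gives the first bound. See App. B for the second. ∎

## 6 Infinitely many critical points

Thm. 4.1 does not extend to three components.

**Proposition 6.1.** *There are twelve distinct points in $\mathbb R^2$ and a number $\beta\in(0,1)$ with the following property. Let $\phi_0$ be the density of $\mathcal N(0,I)$ and $\phi_\pm$ that of $\mathcal N(0,\operatorname{diag}(1\pm\beta,1\mp\beta))$. Then, for every $t\in(0,1)$, the mixture*
$$t\,\phi_0+\tfrac{1-t}2\,\phi_++\tfrac{1-t}2\,\phi_-$$
*is a critical point in both the full and diagonal models.*

*Proof.* For $z>0$, put
$$\kappa=\tfrac23z\tanh z,\qquad h=\tfrac12\ln(1+\kappa),\qquad G(z)=h+\tfrac23\ln\cosh z-\kappa.$$
Near zero, $G(z)=-z^4/18+O(z^6)$. Also $G(z)\ge h-\frac23\ln2$, which tends to infinity with $z$. Fix $z>0$ with $G(z)=0$, and put $\beta=\sqrt{\kappa/(1+\kappa)}$.

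For a point $(\xi,\eta)$ of the plane, write $U=(\xi^2+\eta^2)/2$ and $V=(\xi^2-\eta^2)/2$. Then
$$\phi_\pm/\phi_0=\exp(h-\kappa U\pm\kappa V/\beta).$$
The sample consists of

- the four points with $U=h/\kappa$ and $V=0$, and
- the eight points with $U=(h+\ln\cosh z)/\kappa$ and $|V|=\beta z/\kappa$.

The second group consists of eight real points provided that $U>|V|$. This holds because
$$\beta z-\ln\cosh z\ \le\ \beta\operatorname{artanh}\beta-h\ <\ h.$$
The first inequality maximizes the left side over $z$ with $\beta$ fixed. The second compares $\beta\operatorname{artanh}\beta=\sum_{m\ge1}\beta^{2m}/(2m-1)$ with $2h=\sum_{m\ge1}\beta^{2m}/m$.

At all twelve points, $\phi_\pm/\phi_0=1\pm\tanh(\kappa V/\beta)$. So the mixture agrees with $\phi_0$ on the sample for every $t$, and
$$\rho_{i0}=\tfrac1{12},\qquad\rho_{i\pm}=\tfrac1{12}\big(1\pm\tanh(\kappa V_i/\beta)\big).$$
Each column sums to $1$. By symmetry, $\xi$, $\eta$ and $\xi\eta$ have mean zero under each column.

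The mean of $U$ under each column is $(h+\frac23\ln\cosh z)/\kappa$, which equals $1$ because $G(z)=0$. The mean of $V$ is $0$ under $\rho_{\cdot0}$. Under $\rho_{\cdot\pm}$ it is $\pm\frac23(\beta z/\kappa)\tanh z=\pm\beta$.

Since $\xi^2=U+V$ and $\eta^2=U-V$, each $S_j$ equals the corresponding covariance. All the critical equations therefore hold. ∎

The example extends to every $d\ge2$. Take the product of the sample with $\{\pm1\}^{d-2}$, and of each Gaussian with $\mathcal N(0,I_{d-2})$.

## 7 Future research

Two cases remain incomplete. In dimension one, with $k\ge3$ and at most $2k-2$ distinct values, Thm. 5.2 gives finitely many polytopes, but we have not shown that each is a point. For full or diagonal covariances with $k\ge3$ and $d\ge2$, we do not know whether the Gaussians themselves can move along a critical arc. In Prop. 6.1, only the weights move.

There are also gaps between the bounds. For two spherical components in $\mathbb R^n$, the largest number of non-trivial critical points lies between $2^{\Omega(n)}$ and $2^{O(n^2)}$. For two univariate components, the lower bound of Améndola, Drton and Sturmfels is linear in $n$. It would be interesting to know whether a polynomial upper bound holds for arbitrary real samples.

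## Use of artificial intelligence

This paper, including its proofs, was written by an AI system.

## A Proof of Cor. 2.2

Let $Z\subseteq\mathbb R^N$ be the common zero set of $P_1,\dots,P_m$. Choose finitely many points in distinct connected components of $Z$, and let $R$ exceed their norms. Define
$$F(z,y)=\sum_lP_l(z)^2+\big(|z|^2+y^2-R^2\big)^2.$$
This is a proper exponential–linear polynomial in $N+1$ variables. It has degree at most $\max(2D,4)$ and the same $q$ exponentials. Each chosen point lifts to a zero of $F$.

For small $\epsilon>0$, these lifts lie in distinct connected components of $\{F\le\epsilon\}$. Otherwise, two of them would share a component for every $\epsilon$. The intersection of these nested compact connected sets would be a connected subset of $F^{-1}(0)$. Its projection would be a connected subset of $Z$ containing two of the chosen points.

By Sard's theorem, we may take $\epsilon$ to be a regular value. Every component of $\{F\le\epsilon\}$ meets $F^{-1}(\epsilon)$, as one sees by following a ray until $F$ first reaches $\epsilon$. So $F^{-1}(\epsilon)$ has at least as many components as there are chosen points, and Thm. 2.1 applies. ∎

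## B Proof of Thm. 3.1 and the bound for integer samples

Given a matrix $r$ with positive entries, let $\theta(r)$ be the result of the M-step. That is, $\alpha_j=\frac1n\sum_ir_{ij}$, and the means and covariances are given by Eq. (2) and the covariance equation.

The kernel of $S_j$ consists of the directions in which the sample is constant, so it does not depend on $r$. Hence the covariances of $\theta(r)$ are positive definite either for every such $r$ or for none. In the latter case $\mathcal C_k$ is empty, so assume the former.

By Cramer's rule, $s_{ij}(\theta(r))$ and $c_j(\theta(r))^2$ are quotients of polynomials in $r$ of degree $O(kd)$. Their denominators do not vanish when the entries of $r$ are positive. Consider the following system in unknowns $r_{ij},s_{ij},c_j,v_{ij},v_j$, with those denominators cleared:
$$r_{ij}v_{ij}^2=1,\qquad c_jv_j^2=1,$$
$$s_{ij}=s_{ij}(\theta(r)),\qquad c_j^2=c_j(\theta(r))^2,$$
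$$r_{ij}\sum_lc_le^{s_{il}}=c_je^{s_{ij}}.$$

The first line makes $r$ and $c$ positive. The last line makes each row of $r$ sum to $1$, so $\theta(r)$ is a valid parameter vector. Together, the equations say that $r$ is the responsibility matrix of $\theta(r)$. Thus $r\mapsto\theta(r)$ maps the solution set continuously onto $\mathcal C_k$.

To obtain $\mathcal I_k$, add an unknown $v_0$ and the equation $v_0\det(r^\top r)=1$. To prescribe the weights, add $k$ linear equations.

In each case there are $O(nk)$ unknowns and $nk$ exponentials, and the degree is $O(kd)$. A continuous image has no more connected components than its source. So Cor. 2.2 gives
$$\log B\in O\big(n^2k^2+nk\log(nkd)\big)=O(n^2k^2+nk\log d).\qquad∎$$

**Integer samples.** In the setting of Cor. 5.3, we already know that $\mathcal I_k$ is finite, so it suffices to count its connected components.

Use the unknowns $\alpha_j,\mu_j,\sigma_j,c_j$, together with $\eta_{j0},\eta_{j1},\eta_{j2}$, subject to $\sum_j\alpha_j=1$ and
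$$2\sigma_j^2\eta_{j0}=-\mu_j^2,\qquad\sigma_j^2\eta_{j1}=\mu_j,\qquad2\sigma_j^2\eta_{j2}=-1,\qquad\sqrt{2\pi}\,\sigma_jc_j=\alpha_j.$$
Enforce positivity of $\alpha_j$ and $\sigma_j$ as above. For $x_i\in\{0,\dots,M\}$,
$$e^{s_{ij}}=e^{\eta_{j0}}\,(e^{\eta_{j1}})^{x_i}\,(e^{\eta_{j2}})^{x_i^2}$$
is a monomial of degree $O(M^2)$ in $3k$ exponentials.

Multiply each critical equation by the product of the $p_i$ over the distinct sample values, of which there are at most $M+1$. Express independence by inverting the Gram determinant of $(e^{s_{ij}})$. Since $k\le M+1$, the resulting system has $O(k)$ unknowns, $3k$ exponentials and degree $O(M^3)$. Cor. 2.2 gives $2^{O(k^2)}M^{O(k)}$. ∎
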